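# Asymptotically Most Powerful Penalties for Valid Variable Selection in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Su et al. (2016) proposed to select, estimate and test regression coefficients through one minimization of a penalized likelihood. We determine how much power such a method can have if each null variable must be selected with probability at most $\alpha$, whatever the other coefficients are. We consider global minimizers under arbitrary penalties that may depend on the design but not on the response.

In the full-rank Gaussian linear model with known variance, we construct a penalty that is uniformly most powerful to first order as $\alpha\to0$, with the dimension and the design correlations fixed. It also has the oracle property. Its detection threshold is that of the ordinary $z$-test times a geometric constant. The constant equals $1+2|\rho|$ for two predictors with correlation $\rho$, and it can grow exponentially with the dimension at condition numbers arbitrarily close to one.

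The lower bound on the threshold extends to canonical generalized linear models with known dispersion, fixed dimension and bounded covariates. For small $\alpha$, we also give well-conditioned Gaussian linear models with $O(\ln(1/\alpha))$ predictors in which every such method misses a lone coefficient lying $\alpha^{-1/2+\varepsilon}$ standard errors from zero.

## 1 Introduction

Consider independent responses $y_1,\dots,y_n$ whose means depend on a fixed $n\times p$ design $X$ of rank $p$ through $X\beta$. Write $L(\beta)$ for the log-likelihood, and assume that any dispersion parameter is known. Many sparse estimators are defined as a global minimizer $\tilde\beta$ in

$$\min_\beta\ -2L(\beta)+\mathrm{pen}(\beta).\tag{1.1}$$

We call $\tilde\beta$ a *penalized estimator* if the minimum is finite and attained for all data and $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ does not depend on the responses. The penalty need not be convex, separable or continuous, and it may depend on $X$.

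The minimum approximated information criterion (MIC) of Su et al. (2016) has this form. It sets $\beta_j=\gamma_j\tanh(a_n\gamma_j^2)$ and uses the penalty $\ln(n)\sum_j\tanh(a_n\gamma_j^2)$. Any other reparameterization is covered as well, by taking $\mathrm{pen}(\beta)$ to be the infimum of the penalty over all $\gamma$ that map to $\beta$.

Su et al. state an oracle property at each fixed $\beta$. They also argue that a single optimization step yields significance tests that escape the post-selection problem. In the Gaussian model with large $n$, their test rejects exactly when the variable is selected (Appendix F). The natural strengthening of both claims is therefore

$$\sup_{\beta:\ \beta_j=0}P_\beta(\tilde\beta_j\neq0)\le\alpha,\qquad j=1,\dots,p.\tag{1.2}$$

We say that such an estimator has *level* $\alpha$, and we put $r=\sqrt{2\ln(1/\alpha)}$. Thresholding the full-model $z$-statistics at $r$ has level $\alpha$ and, as $\alpha\to0$, detects every coefficient beyond $(1+\varepsilon)r$ standard errors. We ask how close the best penalty can come to this.

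Earlier limits on sparse estimation are mainly of two kinds. Those of Leeb and Pötscher (2008) and Pötscher (2009) apply to all sparse estimators, so they do not distinguish penalization from thresholding. The others concern particular classes of penalties. Zhao and Yu (2006) treat the LASSO, Bellec (2018) treats convex penalties, and Zhang, Wainwright and Jordan (2017) treat local minima under separable penalties. Nonconvex penalties avoid the LASSO's design conditions when the nonzero coefficients are large enough (Loh and Wainwright, 2017), but (1.2) allows coefficients of every size.

The closest work in its message is that of Ji and Jin (2012) and Jin, Zhang and Zhang (2014), who show that $\ell_0$ penalization is suboptimal for rare and weak signals. The closest in method is Gribonval and Nikolova (2020). They characterize penalized least squares estimators as subgradients of convex functions, and deduce that certain shrinkage rules come from no penalty. We start from their characterization. We know of no earlier result that finds the best power over all penalties.

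We make three contributions. First, in the Gaussian model with fixed design correlations, we find the power envelope under (1.2) as $\alpha\to0$, together with one penalty that attains it at all $\beta$. Secondly, we bound its distance from the $z$-test, and show that the loss can be exponential in $p$ on nearly orthogonal designs. Thirdly, we prove lower bounds for canonical generalized linear models (GLM) and for Gaussian models whose dimension grows with $\ln(1/\alpha)$.

Section 2 constructs the penalty and Section 3 states the results. Section 4 evaluates them on some familiar designs, and Section 5 discusses their scope. Proofs are collected in the Appendix.

## 2 Constructing the Penalty

Except in Theorem 3.4, we assume $y\sim N(X\beta,\sigma^2I_n)$. Let $\hat\beta$ be the maximum likelihood estimator, $\mathrm{SE}_j$ the standard error of $\hat\beta_j$, and $t_j=\hat\beta_j/\mathrm{SE}_j$.

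The optimal rule discards a variable exactly when it belongs to some group whose statistics $t_j$ jointly fall in a certain convex set. We first define these sets, and then turn the rule into a penalty.

### 2.1 Sets Generated by Projections

Put $\mathcal I=X^TX/\sigma^2$, $\theta=\mathcal I^{1/2}\beta$ and $z=\mathcal I^{1/2}\hat\beta$. Then $z\sim N(\theta,I_p)$, and $-2L=\|z-\theta\|^2$ up to a term free of $\theta$. The unit vectors $u_j=\mathcal I^{-1/2}e_j/\mathrm{SE}_j$ satisfy

$$\langle u_j,\theta\rangle=\beta_j/\mathrm{SE}_j,\qquad \langle u_j,z\rangle=t_j .$$

Their Gram matrix $M$ is the correlation matrix of $\hat\beta$. For $J\subseteq\{1,\dots,p\}$, let $Q_J$ be the orthogonal projection onto $E_J=\mathrm{span}\{u_j:j\in J\}$. The space $V_J=E_J^\perp$ is the submodel $\beta_J=0$.

**Definition.** A *move* with index $j$ is an affine map

$$T_{j,v}(\xi)=\xi+(v-\langle u_j,\xi\rangle)u_j,\qquad |v|\le1 .$$

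Let $\mathcal O(\xi)$ be the closed convex hull of $\xi$ and all points obtained from it by finitely many moves. Let $K_J$ be the corresponding set when we start from $0$ and use only indices in $J$. Write $K=K_{\{1,\dots,p\}}$.

A move fixes $\beta_j$ within one standard error of zero and refits the other coefficients. All these sets are compact, because orbits of projections onto finitely many hyperplanes are bounded (Aharoni, Duchet and Wajnryb, 1984; Meshulam, 1996). Lemma A.1 gives an explicit bound.

For $\lambda>0$, define the selected set

$$S_\lambda(z)=\{j:\ Q_Jz\notin\lambda K_J\ \text{ for every }J\ni j\}.\tag{2.1}$$

The choice $J=\{j\}$ requires $|t_j|>\lambda$, which is the $z$-test. The larger sets $J$ impose further requirements. We shall see that these are exactly what penalization adds.

### 2.2 From the Rule to a Penalty

Given a penalty, regarded as a function of $\theta$, define its *potential*

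$$h(z)=\max_\theta\left\{\langle z,\theta\rangle-\tfrac12\|\theta\|^2-\tfrac12\mathrm{pen}(\theta)\right\}.$$

This function is finite and convex, and the estimate $\tilde\theta$ is a subgradient of $h$ at $z$. Hence $\tilde\theta=\nabla h(z)$ almost surely. Conversely, every finite convex $h$ is the potential of the penalty $2h^*(\theta)-\|\theta\|^2$, where $h^*$ is the convex conjugate (see Gribonval and Nikolova, 2020).

It is therefore enough to specify a potential. With $U$ uniform on the unit sphere, put

$$\varphi(\xi)=\tfrac12\max_{\zeta\in\mathcal O(\xi)}\|\zeta\|^2,\qquad \omega(\xi)=E\max_{\zeta\in\mathcal O(\xi)}\langle U,\zeta\rangle ,$$

and define

$$h_\lambda(z)=\lambda^2\varphi(z/\lambda)+\omega(z/\lambda),\qquad \mathrm{pen}_\lambda(\theta)=2h_\lambda^*(\theta)-\|\theta\|^2.\tag{2.2}$$

The term $\varphi$ removes shrinkage from large coefficients. The term $\omega$, which is half the mean width of $\mathcal O(\xi)$, ensures that no variable is discarded unnecessarily.

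## 3 Asymptotic Properties

### 3.1 The Power Envelope

The first theorem says that a penalized estimator of level $\alpha$ can select essentially nothing beyond (2.1).

**Theorem 3.1.** *In the Gaussian model, fix $M$ and $\varepsilon\in(0,1)$. There is a constant $C=C(M,\varepsilon)$ such that, for every $\alpha\in(0,1)$, every penalized estimator of level $\alpha$ and every $\beta\in\mathbb R^p$,*

$$P_\beta\left\{\mathrm{supp}(\tilde\beta)\subseteq S_{(1-\varepsilon)r}(z)\right\}\ \ge\ 1-C\alpha^{\varepsilon^2/16}.$$

The second says that this bound is attained, with $1-\varepsilon$ replaced by $1$.

**Theorem 3.2.** *In the Gaussian model, the estimator with penalty (2.2) has the following properties.*

*(i) (Selection) Almost surely, $\mathrm{supp}(\tilde\beta)=S_\lambda(z)$. In particular, it has level $\alpha$ when $\lambda=r$.*

*(ii) (Oracle property) Let $X^TX/n$, $\sigma$ and $\beta$ be fixed, and let $\lambda\to\infty$ with $\lambda=o(\sqrt n)$. Then the true model is selected with probability tending to one, and $\tilde\beta$ differs from the maximum likelihood estimator in that model by $o_p(n^{-1/2})$.*

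*Property (i) can also be obtained with a convex penalty.*

These two theorems are what we mean by uniformly most powerful to first order. One penalty serves all coordinates and all alternatives. The choice $\lambda=\sqrt{\ln n}$ requires no tuning and has level $n^{-1/2}$. The last assertion shows that, under (1.2), nonconvexity brings no first-order gain in selection.

To compare the envelope with the $z$-test, define

$$\ell_j=\max_{\xi\in K}\langle u_j,\xi\rangle .$$

**Corollary 3.3.** *In the Gaussian model, fix $M$ and $j$, and let $\alpha\to0$.*

*(i) If $0<c<\ell_j$, there is a $\beta$ with $\beta_j=c\,r\,\mathrm{SE}_j$ at which every penalized estimator of level $\alpha$ equals the zero vector with probability tending to one.*

*(ii) If $c>\ell_j$, the penalty $\mathrm{pen}_r$ selects variable $j$ with probability tending to one, uniformly over all $\beta$ with $|\beta_j|\ge c\,r\,\mathrm{SE}_j$.*

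For (i), apply Theorem 3.1 at $\theta=r\xi$, where $\xi$ is an interior point of $K$ with $\langle u_j,\xi\rangle=c$. For (ii), note that $K_J\subseteq K$, so $j\notin S_r(z)$ implies $|t_j|\le\ell_jr$.

Thus, to be sure of detecting a given value of $\beta_j$, the best penalized estimator asymptotically needs $\ell_j^2$ times as many observations as the $z$-test.

The obstruction is not confined to Gaussian responses. In a canonical GLM, $y_i$ has density $\exp\{y_ix_i^T\beta-\psi(x_i^T\beta)\}$ with respect to a fixed measure. Assume that $0$ is interior to the natural parameter space and that $\psi''(0)>0$. Define $\theta$ and $u_j$ using $\mathcal I=\psi''(0)X^TX$.

**Theorem 3.4.** *In this GLM, let $p$ be fixed, the $x_i$ be bounded, and $X^TX/n$ have a positive definite limit. Form $K$ from the limits of the $u_j$. Let $\alpha_n\to0$ with $r_n=\sqrt{2\ln(1/\alpha_n)}=o(\sqrt n)$. If $\theta_n/r_n$ converges to an interior point of $K$, then every sequence of penalized estimators of level $\alpha_n$ satisfies $P_{\theta_n}(\tilde\beta=0)\to1$.*

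### 3.2 The Size of the Loss

Order the predictors in any way. For $k>i$, let $b_{ik}$ be the coefficient of predictor $k$ in the least squares regression of predictor $i$ on all later predictors. Define recursively

$$D_k=\mathrm{SE}_k+\sum_{i<k}|b_{ik}|\,D_i .\tag{3.1}$$

This recursion accumulates omitted-variable biases without allowing them to cancel. We call a design *standardized* if its columns have squared length $n$. Its condition number is that of $X^TX$.

**Theorem 3.5.** *(i) For every full-rank design, the vector $\beta=(0,\dots,0,D_p)^T$ corresponds to a point of $K$, and*

$$2D_p/\mathrm{SE}_p-1\ \le\ \ell_p\ \le\ p\,(\det M)^{-1/2}.$$

*(ii) For every $\kappa>1$ there is a $c>0$ with the following property. For all $n>p\ge2$, some standardized design with condition number at most $\kappa$ satisfies*

$$\ell_p\ \ge\ D_p/\mathrm{SE}_p\ \ge\ \max\{e^{cp},\,(\det M)^{-1/2}\}.$$

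On these designs the determinant bound is sharp up to the factor $p$. The exponential loss occurs even when only one coefficient is nonzero.

Corollary 3.3 lets $\alpha\to0$ with $p$ fixed, and the constant in Theorem 3.1 may be large. The next result shows what happens when $p$ and $\alpha$ vary together.

**Theorem 3.6.** *For every $\kappa>1$ and $\varepsilon\in(0,1/2)$ there are $C,\alpha_0>0$ such that the following holds in the Gaussian model. For each $\alpha\le\alpha_0$ there is a $p\le C\ln(1/\alpha)$ such that, for every $n>p$, there exist*

- *a standardized $n\times p$ design with condition number at most $\kappa$, and*
- *a vector $\beta$ with a single nonzero entry $\beta_j\ge\alpha^{-1/2+\varepsilon}\,\mathrm{SE}_j$,*

*for which every penalized estimator of level $\alpha$ has $P_\beta(\tilde\beta=0)\ge1-\alpha^{\varepsilon/4}$.*

At level $n^{-1/2}$, therefore, $O(\ln n)$ nearly orthogonal predictors can hide a coefficient of order $n^{-1/4-\varepsilon}$. At level $n^{-k}$ with $k>1$, they can hide a coefficient that tends to infinity. In both cases the $z$-test detects coefficients of order $\sqrt{\ln(n)/n}$.

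## 4 Numerical Results

The values in this section come from the formulas above and involve no simulation.

### 4.1 Two Predictors

Let $\rho=M_{12}$, and change the sign of a predictor if necessary so that $\rho\ge0$. In the coordinates $x_j=\langle u_j,\xi\rangle$, the set $K$ is the hexagon

$$|x_2-\rho x_1|\le1+\rho,\qquad |x_1-\rho x_2|\le1+\rho,\qquad |x_1+x_2|\le2(1+\rho).$$

Its vertices are $\pm(1,-1)$, $\pm(1,1+2\rho)$ and $\pm(1+2\rho,1)$.

To verify this, note that a move with index 1 preserves $x_2-\rho x_1$. It therefore maps the hexagon into the parallelogram $\{|x_1|\le1,\ |x_2-\rho x_1|\le1+\rho\}$, whose corners are vertices of the hexagon. The same holds for index 2, so the hexagon contains $K$. Conversely, both parallelograms lie in $K$ by (D.1) in the Appendix, and together they contain every vertex.

The optimal rule thus selects nothing when $(t_1,t_2)/\lambda$ lies in the hexagon, and otherwise follows the two $z$-tests. Its constant is $\ell_1=\ell_2=1+2\rho$.

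For general $p$, the inclusion $K_{\{i,j\}}\subseteq K$ gives $\ell_j\ge1+2\max_{i\ne j}|M_{ij}|$. Hence penalization loses power on every predictor that is not orthogonal to all the others.

### 4.2 Larger Designs

Su et al. simulate twelve predictors with correlations $0.5^{|i-j|}$, of which predictors 1, 2 and 5 are active. Take this matrix as $X^TX/n$, and order the predictors from the two ends toward $j$. Each regression in (3.1) then has one nonzero coefficient, equal to $0.5$. The standard errors of the two end predictors are $1.25^{-1/2}$ times those of the others.

For equicorrelated predictors with correlation $\rho\ge0$, we have $b_{ik}=\rho/\{1+(p-i-1)\rho\}$. The recursion telescopes to $D_p/\mathrm{SE}_p=1+(p-1)\rho$.

**Table 1.** Limiting loss of the best penalty relative to the $z$-test.

| Design | Threshold ratio $\ell_j$ | Sample size ratio $\ell_j^2$ |
|---|---|---|
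| Two predictors, correlation $0.5$ | $2$ | $4$ |
| Su et al., $j=1$ | $\ge3.23$ | $\ge10.4$ |
| Su et al., $j=2$ | $\ge3.89$ | $\ge15.1$ |
| Su et al., $j=5$ | $\ge4.84$ | $\ge23.4$ |
| Equicorrelated, $p=12$, $\rho=0.5$ | $\ge12$ | $\ge144$ |

## 5 Discussion

In the Gaussian model, a single optimization without tuning can deliver both the oracle property and uniformly valid selection. Theorems 3.1 and 3.2 give its asymptotic cost in power. No choice of dent function, shape parameter or reparameterization can lower that cost. The penalty (2.2) is a benchmark, and we make no claim that it is easy to compute.

The bounds apply to global minimizers of (1.1). They do not cover selected local minimizers, response-dependent weights or tuning, or modified losses. Indeed, Rohe (2014) shows that a preconditioned LASSO selects exactly by the $z$-tests. Nor do the bounds contradict a pointwise oracle property, which asks much less than (1.2).

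Three questions remain open. The first is whether the threshold in Theorem 3.4 is attained in non-Gaussian GLM, where the information varies with $\beta$. The second concerns the profile likelihood for unknown variance, to which our convexity argument does not apply. The third is the worst possible loss at a fixed level, such as $0.05$, as $p\to\infty$.

## APPENDIX: PROOFS

## A Geometric Lemmas

Moves are continuous and affine. Hence every move maps $\mathcal O(\xi)$ into itself, and moves with indices in $J$ map $K_J$ into itself. The latter moves also preserve $E_J$ and commute with translations by elements of $V_J$. Each $K_J$ is symmetric about $0$.

The qualitative content of the first two lemmas is known from the literature on products of projections; see Meshulam (1996). We prove the forms that we need.

**Lemma A.1.** *Every point of $K$ has norm at most $R=p(\det M)^{-1/2}$.*

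*Proof.* Let $0=\xi_0,\xi_1,\dots,\xi_N$ be generated by moves. By truncating, assume that $\xi_N$ has the largest norm. List the distinct indices used as $j_1,\dots,j_m$, in the order in which they are met going backward in time. Let $Q_k$ project onto the span of $u_{j_1},\dots,u_{j_k}$, and put $q_k=\|Q_k\xi_N\|$. Then $q_0=0$ and $q_m=\|\xi_N\|$.

Fix $k$. Write $u=u_{j_k}$, $c_k=\|Q_{k-1}u\|$ and $s_k=(1-c_k^2)^{1/2}$. Let $\xi'$ be the point just after the last use of $j_k$, so that $|\langle u,\xi'\rangle|\le1$.

Later moves use only $j_1,\dots,j_{k-1}$. Thus $\xi'$ and $\xi_N$ have the same component $\xi^\perp$ orthogonal to the range of $Q_{k-1}$. Maximality of $\|\xi_N\|$ gives $\|Q_{k-1}\xi'\|\le q_{k-1}$, and so $|\langle u,\xi^\perp\rangle|\le1+c_kq_{k-1}$. Therefore

$$q_k^2=q_{k-1}^2+\frac{\langle u,\xi^\perp\rangle^2}{s_k^2}\le\frac{q_{k-1}^2+2c_kq_{k-1}+1}{s_k^2}\le\frac{(q_{k-1}+1)^2}{s_k^2}.$$

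It follows that $q_m\le m/\prod_ks_k$. The product $\prod_ks_k^2$ is a principal minor of $M$. It is at least $\det M$, because adjoining a unit vector cannot increase a Gram determinant. ∎

**Lemma A.2.** *There is an $\eta=\eta(M)<1$ with the following property. If a composition of moves uses exactly the indices in $J$, then its linear part $B$ is the identity on $V_J$ and maps $E_J$ into itself with norm at most $\eta$.*

*Proof.* The map $B$ is a product of the orthogonal projections $T_{j,0}$, so only the norm bound needs proof. Apply these projections in turn to $\xi\in E_J$, and let $t$ be the largest step length. By Pythagoras' theorem, $\|B\xi\|^2\le\|\xi\|^2-t^2$.

Now list the indices in order of first use, and define $Q_k$ accordingly. Just before $j_k$ is first used, the current point is within $2\|Q_{k-1}\xi\|$ of $\xi$. Hence

$$|\langle u_{j_k},\xi\rangle|\le t+2\|Q_{k-1}\xi\|.$$

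Also $\lambda_{\min}(M)\|Q_k\xi\|^2\le\sum_{i\le k}\langle u_{j_i},\xi\rangle^2$. Induction on $k$ gives $\|\xi\|\le Ct$ for some $C=C(M)>1$. Take $\eta^2=1-C^{-2}$. ∎

One consequence is

$$K_J\supseteq\{\xi\in E_J:\ |\langle u_j,\xi\rangle|\le1\text{ for all }j\in J\}.\tag{A.1}$$

Indeed, such a $\xi$ is fixed by each move $T_{j,\langle u_j,\xi\rangle}$ with $j\in J$. By Lemma A.2, cycling through these moves from $0$ converges to $\xi$.

The next lemma links the rule (2.1) to the potential (2.2).

**Lemma A.3.** *We have $\xi\in\mathcal O(T_{j,0}\xi)$ if and only if $Q_J\xi\in K_J$ for some $J\ni j$.*

*Proof.* Suppose that $j\in J$ and $Q_J\xi\in K_J$, and put $\xi^\perp=\xi-Q_J\xi$. By Lemma A.2, cycling through the moves $T_{i,0}$, $i\in J$, carries $T_{j,0}\xi$ to $\xi^\perp$ in the limit. Hence $\mathcal O(T_{j,0}\xi)$ contains $\xi^\perp+K_J$, and so contains $\xi$.

Conversely, suppose that $\xi\in\mathcal O(T_{j,0}\xi)$. Then $A_m\xi\to\xi$ for some convex combinations $A_m$ of compositions that all use the index $j$. Group the compositions by their index sets:

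$$A_m=\sum_{I\ni j}\pi_{m,I}A_{m,I}.$$

Here the $\pi_{m,I}$ are probability weights, and $A_{m,I}$ is a convex combination of compositions that use exactly the indices in $I$.

Each $A_{m,I}$ has linear part of norm at most one, and $A_{m,I}(0)\in K$. Along a subsequence, therefore, $\pi_{m,I}\to\pi_I$ and $A_{m,I}\to A_I$. The map $A=\sum_I\pi_IA_I$ fixes $\xi$. Let $J$ be the union of the sets $I$ with $\pi_I>0$, so that $j\in J$. The map $A$ preserves $E_J$ and $K_J$ and commutes with translations by $V_J$. Hence it also fixes $Q_J\xi$.

The linear part $B_I$ of $A_I$ inherits the conclusions of Lemma A.2. Any nonzero $\zeta\in E_J$ has $Q_I\zeta\neq0$ for some $I$ with $\pi_I>0$, and then $\|B_I\zeta\|<\|\zeta\|$. By compactness of the unit sphere, $A$ is a strict contraction of $E_J$. Its unique fixed point there is $Q_J\xi=\lim_kA^k(0)$, which lies in $K_J$. ∎

## B Proofs of Theorems 3.1 and 3.2

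Consider a penalized estimator of level $\alpha$ with potential $h$, and let $0<\tau<r$. We first show that

$$|\langle u_j,\theta\rangle|\le\tau\quad\Longrightarrow\quad P_\theta(\tilde\beta_j\ne0)\le\alpha':=e^{-(r-\tau)^2/2}.\tag{B.1}$$

Under the parameter $T_{j,0}\theta$, the event has probability at most $\alpha$. Hölder's inequality, applied to the Gaussian likelihood ratio, bounds its probability under $\theta$ by $\alpha^{1-\delta}\exp\{(\delta^{-1}-1)\tau^2/2\}$ for any $\delta\in(0,1)$. The choice $\delta=\tau/r$ gives (B.1).

A *$J$-chain* is a sequence $0=\xi_0,\xi_1,\dots,\xi_N$, together with sets $I_k\subseteq J$, such that

$$\xi_k-\xi_{k-1}\in E_{I_k}\qquad\text{and}\qquad|\langle u_j,\xi_k\rangle|\le1\ \text{ for }j\in I_k.$$

Its *cost* is $|J|+\sum_k|I_k|$. Any sequence of moves from $0$ with indices in $J$ is a $J$-chain.

**Lemma B.1.** *Let $\theta^\perp\in V_J$ and $g\sim N(0,I_p)$. For a $J$-chain of cost $N^*$, the point $\theta^\perp+\tau\xi_N+g$ minimizes $h$ over $\theta^\perp+g+E_J$ with probability at least $1-N^*\alpha'$.*

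*Proof.* Put $z_k=\theta^\perp+\tau\xi_k+g$, using the same $g$ for all $k$. By (B.1) and a union bound, with probability at least $1-N^*\alpha'$ we have

$$\nabla h(z_0)\perp E_J\qquad\text{and}\qquad\nabla h(z_k)\perp E_{I_k}\ \text{ for all }k\ge1.$$

On this event, $z_0$ minimizes $h$ over the affine space. Convexity also gives

$$h(z_{k-1})\ge h(z_k)+\langle\nabla h(z_k),z_{k-1}-z_k\rangle=h(z_k).$$

Hence every $z_k$ is a minimizer. ∎

**Proof of Theorem 3.1.** Take $\tau=(1-\varepsilon/4)r$, so that $\alpha'=\alpha^{\varepsilon^2/16}$. Write $z=\theta+g$. By a union bound over $J$, it suffices to bound, for each nonempty $J$, the probability of

$$\{Q_Jz\in(1-\varepsilon)rK_J\ \text{ and }\ \tilde\beta_J\neq0\}.\tag{B.2}$$

Suppose first that $Q_J\theta\notin(1-\varepsilon/2)rK_J$. Then (B.2) requires $Q_Jg\notin(\varepsilon/2)rK_J$. By (A.1), this forces $|\langle u_j,g\rangle|>\varepsilon r/2$ for some $j$, which has probability at most $p\,\alpha^{\varepsilon^2/4}$.

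Suppose next that $Q_J\theta\in(1-\varepsilon/2)rK_J$. By (A.1), the compact set $(1-\varepsilon/4)K_J$ lies in the relative interior of $K_J$. It therefore lies in the convex hull of the endpoints $\xi^1,\dots,\xi^m$ of finitely many $J$-chains. These chains depend only on $M$, $J$ and $\varepsilon$. Let $N_J$ be their total cost.

Put $\theta^\perp=\theta-Q_J\theta$. Since $(1-\varepsilon/4)^2\ge1-\varepsilon/2$, the point $z$ is a convex combination of the points $\theta^\perp+\tau\xi^i+g$. By Lemma B.1, with probability at least $1-N_J\alpha'$ all these points minimize $h$ over $z+E_J$. Then $z$ does too. As $h$ is almost surely differentiable at $z$, we obtain $Q_J\nabla h(z)=0$, that is, $\tilde\beta_J=0$. So (B.2) has probability at most $N_J\alpha'$. ∎

**Proof of Theorem 3.2.** Let $H$ be a finite convex function with the following two properties.

(a) $H(T\xi)\le H(\xi)$ for every move $T$.

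(b) $H(T_{j,0}\xi)<H(\xi)$ whenever $\xi\notin\mathcal O(T_{j,0}\xi)$.

We claim that the potential $H(z/\lambda)$ selects $S_\lambda(z)$ wherever it is differentiable. Put $\xi=z/\lambda$. By (a), the point $T_{j,0}\xi$ minimizes $H$ on the line $\xi+\mathbb Ru_j$.

If $j\notin S_\lambda(z)$, then $\xi\in\mathcal O(T_{j,0}\xi)$ by Lemma A.3. Property (a), convexity and continuity give $H(\xi)\le H(T_{j,0}\xi)$. So $\xi$ also minimizes $H$ on the line, and $\langle u_j,\nabla H(\xi)\rangle=0$.

If $j\in S_\lambda(z)$, then Lemma A.3 and (b) show that $\xi$ does not minimize $H$ on the line. By convexity, $\langle u_j,\nabla H(\xi)\rangle\ne0$. This proves the claim.

*(i)* With $A$ ranging over all compositions of moves, including the identity, we have

$$\varphi(\xi)=\sup_A\tfrac12\|A\xi\|^2,\qquad\omega(\xi)=E\sup_A\langle U,A\xi\rangle.$$

Both functions are convex and, by Lemma A.1, finite. The function $\omega$ is 1-Lipschitz. Both satisfy (a), since $\mathcal O(T\xi)\subseteq\mathcal O(\xi)$.

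If $\xi\notin\mathcal O(T_{j,0}\xi)$, this inclusion is strict. The support functions of the two sets then differ on an open subset of the sphere, so $\omega$ satisfies (b). The claim therefore applies to $H=\lambda^2\varphi+\omega$. Finally, $j\in S_\lambda(z)$ implies $|t_j|>\lambda$, which has probability at most $e^{-\lambda^2/2}$ when $\beta_j=0$.

*(ii)* Let $J=\{j:\beta_j=0\}$ and $\xi=z/\lambda$. With probability tending to one,

$$|\langle u_j,\xi\rangle|<1\ \text{ for }j\in J,\qquad|\langle u_j,\xi\rangle|>R/(1-\eta)\ \text{ for }j\notin J.$$

On this open set, $S_\lambda(z)=J^c$ by Lemma A.1.

Let $A$ be a composition with index set $I\not\subseteq J$. Then $\|Q_I\xi\|>R/(1-\eta)$, so Lemmas A.1 and A.2 give

$$\|Q_IA\xi\|\le\eta\|Q_I\xi\|+R<\|Q_I\xi\|.$$

Hence $\|A\xi\|<\|\xi\|$, and $A$ can be dropped from the supremum defining $\varphi$. On this set, $\varphi(\xi)$ therefore equals $\frac12\|\xi-Q_J\xi\|^2$ plus a function of $Q_J\xi$.

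It follows that the $V_J$-component of the gradient of $\lambda^2\varphi(z/\lambda)$ is almost surely $z-Q_Jz$. The gradient of $\omega(z/\lambda)$ has norm at most $1/\lambda$, and $Q_J\tilde\theta=0$ by (i). Thus

$$\|\tilde\theta-(z-Q_Jz)\|\le1/\lambda\to0.$$

Since $z-Q_Jz$ is the maximum likelihood estimator of $\theta$ in the true model, (ii) follows.

*The convex penalty.* Let $G\sim N(0,I_p)$ and take

$$H(\xi)=\tfrac12\lambda^2E\,\mathrm{dist}^2(\xi,\mathcal O(G)).$$

This function is finite and convex. It satisfies (a), because moves are nonexpansive and map $\mathcal O(G)$ into itself.

For (b), suppose that $\xi\notin\mathcal O(T_{j,0}\xi)$. At $G=T_{j,0}\xi$ we have $\mathrm{dist}(T_{j,0}\xi,\mathcal O(G))<\mathrm{dist}(\xi,\mathcal O(G))$. This persists for nearby $G$, since $\mathcal O$ is 1-Lipschitz in the Hausdorff distance. So (b) holds.

The potential $h(z)=H(z/\lambda)$ has a 1-Lipschitz gradient. Hence $h^*$ is 1-strongly convex, and $2h^*-\|\cdot\|^2$ is convex. ∎

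## C Proof of Theorem 3.4

Put $z=\mathcal I^{-1/2}X^T\{y-\psi'(0)\mathbf 1\}$. Up to a constant, $L=\langle z,\theta\rangle-\Psi_n(\theta)$, where $\nabla\Psi_n(0)=0$.

Because the covariates are bounded and $r_n=o(\sqrt n)$, we have $\nabla^2\Psi_n\to I_p$ uniformly on balls of radius $O(r_n)$. The mean and variance of $z$ are $\nabla\Psi_n$ and $\nabla^2\Psi_n$. Hence $\theta_n/r_n\to\xi$ implies $z/r_n\to\xi$ in probability. Below, $u_{jn}$ denotes the unit vector at sample size $n$ and $u_j$ its limit.

*Step 1.* Suppose that $\theta_n/r_n\to\xi$ and that $v=\langle u_j,\xi\rangle$ has $|v|<1$. We show that $P_{\theta_n}(\tilde\beta_j\ne0)\to0$.

Let $\theta_n'$ be the projection of $\theta_n$ onto $u_{jn}^\perp$. Under $\theta_n$, the log-likelihood ratio of $\theta_n$ to $\theta_n'$ has mean $\{v^2+o(1)\}r_n^2/2$ and variance $O(r_n^2)$. For $v^2<c<1$, Chebyshev's inequality gives

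$$P_{\theta_n}(\tilde\beta_j\ne0)\le e^{cr_n^2/2}\alpha_n+o(1)\to0.$$

*Step 2.* Suppose that one data set has statistic $d$ and estimate $0$, and another has statistic $z$ and estimate $\tilde\theta$. Adding the two optimality inequalities gives

$$\langle\tilde\theta,z-d\rangle\ge0.\tag{C.1}$$

*Step 3.* Let $\mathcal N$ be the set of $\xi$ such that $P_{\theta_n}(\tilde\beta=0)\to1$ whenever $\theta_n/r_n\to\xi$. Let $\mathcal U$ be the interior of the convex hull of $\mathcal N$. By Step 1, $0\in\mathcal U$.

Fix $\xi\in\mathcal U$. Choose finitely many $\xi^i\in\mathcal N$ whose convex hull has $\xi$ in its interior. For each $i$ there are data sets with estimate $0$ and statistics $d_n^i$ such that $d_n^i/r_n\to\xi^i$. For large $n$, the convex hull of the points $d_n^i/r_n$ contains a ball of fixed radius $\delta>0$ about $\xi$. By (C.1), every data set then satisfies

$$\delta\|\tilde\theta\|\le\langle\tilde\theta,z/r_n-\xi\rangle.\tag{C.2}$$

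Let $\xi'$ be either $\xi$ or $T_{j,v}\xi$ with $|v|<1$, and suppose that $\theta_n/r_n\to\xi'$. In the second case, Step 1 gives $\langle\tilde\theta,u_{jn}\rangle=0$ with probability tending to one, while $\xi'-\xi$ is a multiple of $u_j=u_{jn}+o(1)$. In both cases the right side of (C.2) is at most $o_p(1)\|\tilde\theta\|$. Hence $\tilde\theta=0$ with probability tending to one, and $\xi'\in\mathcal N$.

The first case gives $\mathcal U\subseteq\mathcal N$. The second shows, by continuity, that the closure of $\mathcal U$ is invariant under all moves. This closure is convex and contains $0$, so it contains $K$. Therefore $\mathrm{int}\,K\subseteq\mathcal U\subseteq\mathcal N$. ∎

## D Proof of Theorem 3.5

*(i)* The upper bound is Lemma A.1. For the lower bound, apply Gram–Schmidt to write $u_k=\sum_{i\le k}C_{ki}f_i$, with the $f_i$ orthonormal and $0<C_{kk}\le1$. Define

$$\nu_k=\Big(1+\sum_{i<k}|C_{ki}|\nu_i\Big)\Big/C_{kk}.$$

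We claim that

$$\Big\{\sum_ix_if_i:\ |x_i|\le\nu_i\text{ for all }i\Big\}\subseteq K.\tag{D.1}$$

We prove by induction on $k$ that a point of $K$ stays in $K$ when its first $k$ coordinates in the basis $(f_i)$ are replaced by any values within these bounds. The case $k=0$ is trivial.

Given a target $x$ with $|x|\le\nu_k$, choose $|v|\le1$ and $|x_i|\le\nu_i$ for $i<k$ such that

$$v-\sum_{i<k}C_{ki}x_i=C_{kk}x.$$

Replace the first $k-1$ coordinates by these $x_i$, and then apply $T_{k,v}$. The $k$th coordinate changes from $\xi_k$ to $\xi_k+C_{kk}^2(x-\xi_k)$, and later coordinates do not change. Under repetition, the $k$th coordinate converges to $x$. The induction hypothesis and the closedness of $K$ complete the step, and (D.1) follows.

Put $d_k=C_{kk}\nu_k$. The point $\nu_pf_p\in K$ has $\beta_j=0$ for $j<p$ and $\beta_p=d_p\mathrm{SE}_p$. Maximizing $\langle u_p,\cdot\rangle$ over the box in (D.1) gives $\ell_p\ge2d_p-1$.

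It remains to show that $d_k\mathrm{SE}_k=D_k$. The vector $f_i$ lies in $V_{\{1,\dots,i-1\}}$ and is orthogonal to $V_{\{1,\dots,i\}}$. Its linear predictor is therefore a multiple of the residual of predictor $i$ on the later predictors. Hence $C_{ki}/C_{ii}=-b_{ik}\mathrm{SE}_i/\mathrm{SE}_k$, and $d_k\mathrm{SE}_k$ satisfies (3.1).

*(ii)* By Rudin (1959), there are signs $\epsilon_1,\epsilon_2,\dots$ such that $|\sum_{i=1}^N\epsilon_i\zeta^i|\le5\sqrt N$ for all $N$ and all complex $\zeta$ with $|\zeta|=1$.

Let $0<\rho\le1/10$ and $s=(1+\rho^2)^{-1/2}$. Define a lower triangular matrix $G$ by

$$G_{kk}=1,\qquad G_{k,k-i}=\rho^2s^i\epsilon_i\quad(1\le i<k).$$

Choose a design with $\mathcal I^{-1}=GG^T$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. Summation by parts and Jensen's inequality therefore give

$$\|G-I_p\|\le5\rho^2(1-s)\sum_{N\ge1}s^N\sqrt N\le\frac{5\rho^2s}{\sqrt{1-s}}=5\rho\sqrt{1+s}\le8\rho .$$

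After the columns are standardized, the condition number is at most $\{(1+8\rho)/(1-8\rho)\}^4$. We choose $\rho$ so that this is at most $\kappa$. Standardizing changes neither $M$ nor $D_p/\mathrm{SE}_p$, so we compute with $G$ itself.

The standard errors are the row norms of $G$. Thus $\mathrm{SE}_1=1$ and $1\le\mathrm{SE}_k\le1/s$, which gives $\det M=\prod_k\mathrm{SE}_k^{-2}\ge s^{2(p-1)}$. Since $C_{ki}=G_{ki}/\mathrm{SE}_k$, we also have $|b_{ik}|=|G_{ki}|$.

Define $W_k=\rho^2\sum_{i<k}s^{k-i}(1+W_i)$. Induction in (3.1) shows that $D_k\ge\mathrm{SE}_k+W_k$. The relations $W_1=0$ and $W_{k+1}=W_k/s+s\rho^2$ give $W_k=(1+s)(s^{1-k}-1)$. Since $s(1+s)\ge1$,

$$D_p/\mathrm{SE}_p\ge1+sW_p\ge s^{1-p}=(1+\rho^2)^{(p-1)/2}\ge(\det M)^{-1/2}.$$

Take $c=\frac14\ln(1+\rho^2)$. ∎

## E Proof of Theorem 3.6

*The design.* Fix a small $c>0$, and put $s=(1-c^2)^{1/2}$ and $\delta=\varepsilon/3$. Choose a power of two $m\ge4$ with $sc\sqrt m\ge m^{1/2-\delta}$. Let $k$ be the largest integer with $m^k\le\alpha^{-1+\delta}$, and put $p=km$. Then $p\le C\ln(1/\alpha)$.

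Arrange an orthonormal basis $f_{l,i}$ of $\mathbb R^p$ in layers $l=1,\dots,k$, each of size $m$. A Hadamard matrix provides a second orthonormal basis $f'_{l,i}$ of each layer, all of whose coordinates are $\pm m^{-1/2}$. Set

$$u_{1,i}=f_{1,i},\qquad u_{l+1,i}=sf_{l+1,i}+cf'_{l,i}.$$

The matrix with these rows is within $1-s+c\le2c$ of the identity in operator norm. Let $M$ be its Gram matrix. Take a design with $X^TX$ proportional to $M^{-1}$ and standardize it. If $c$ is small enough in terms of $\kappa$, its condition number is at most $\kappa$.

*The chain.* Put $\nu_l=(sc\sqrt m)^{l-1}$. Start from any point whose first $l$ layers vanish. We claim that any vector $\zeta$ in layer $l$ with $\|\zeta\|_\infty\le\nu_l$ can be added to it by chain steps with $\sum|I_i|\le N_l$, where

$$N_1=m,\qquad N_{l+1}=m(N_l+1+lm).$$

For $l=1$, one step that uses the whole first layer suffices. To add $\zeta$ in layer $l+1$, do the following for $i=1,\dots,m$.

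1. Add $-\zeta_if'_{l,i}/(sc)$ in layer $l$. Its coordinates are at most $\nu_l$ in absolute value, so the induction hypothesis applies.
2. Apply the move with index $(l+1,i)$ and $v=0$. This adds $(\zeta_i/s)u_{l+1,i}$, so coordinate $(l+1,i)$ becomes $\zeta_i$. No other coordinate above layer $l$ changes.
3. Set the first $l$ layers to zero. This is one chain step that uses their $lm$ indices.

This proves the claim. Moreover,

$$N_l/m^l\le1+\sum_{i\ge1}(1+im)m^{-i}\le4.$$

Hence $\theta=\nu_kf_{k,1}$ is the endpoint of a $\{1,\dots,p\}$-chain of cost at most $p+4m^k\le5m^k$.

*Conclusion.* Apply Lemma B.1 with $\tau=1$, for which $\alpha'\le\alpha e^r$. It shows that $\theta+g$ minimizes $h$, and hence that $\tilde\beta=0$, except with probability at most $5\alpha^\delta e^r$. For small $\alpha$, this is at most $\alpha^{\varepsilon/4}$.

The only nonzero coefficient at $\theta$ has index $j=(k,1)$. Since $m^{k-1}\ge\alpha^{-1+\delta}/m^2$,

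$$\beta_j/\mathrm{SE}_j=s\nu_k\ge s\,(\alpha^{-1+\delta}/m^2)^{1/2-\delta}\ge(s/m)\,\alpha^{-1/2+\varepsilon/2}.$$

For small $\alpha$, this is at least $\alpha^{-1/2+\varepsilon}$. ∎

## F The MIC Test Coincides with Selection

Consider the Gaussian model with fixed known $\sigma$, a standardized design, $\mathrm{SE}_j=O(n^{-1/2})$ and $0<a_n=O(n)$. The MIC test rejects when $|\tilde\gamma_j|$ exceeds a fixed multiple of $\mathrm{SE}_j$, so it never rejects when $\tilde\beta_j=0$.

Suppose that $\tilde\gamma_j\ne0$. Put $x=\sqrt{a_n}\,\tilde\gamma_j$ and $f(x)=\tanh(x^2)$. The second-order condition in $\beta_j$ reads

$$\frac{2n}{\sigma^2}+\frac{\ln n}{\tilde\gamma_j^2}\,F(x)\ge0,\qquad F(x)=\frac{2x^2(1-f^2)(f-4x^2)}{(f+xf')^3}.$$

The function $F$ is continuous and negative for $x\ne0$, and it tends to $-\infty$ at $0$. It is therefore bounded above by a negative constant on every bounded set of nonzero $x$.

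Fix $B>0$. If $0<|\tilde\gamma_j|\le B/\sqrt n$, then $x$ is bounded, and the second-order condition fails for large $n$, whatever the data. Hence, for large $n$, the test rejects exactly when $\tilde\beta_j\neq0$. ∎
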